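# Recovering the ratios from the dual of a multiobjective fractional programming problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of $m$ ratios of convex functions to positive concave functions under convex constraints in $\mathbb R^n$, and the vector dual which Boţ, Chares and Wanka attach to each Dinkelbach parameter $\mu$. We ask whether a dual solution determines the ratios at the feasible points that attain its value. If $m\le3$ or $n\le3$, then for almost every positive $\mu$ this is true of all dual solutions simultaneously. If $m,n\ge4$, it can fail for every positive $\mu$, even for data of class $C^2$. We find the largest possible Hausdorff dimension of the set of positive parameters at which a dual solution leaves at least $\ell$ degrees of freedom in the denominators. For $n\ge4$ and data of class $C^{n-1}$ the almost everywhere statement holds for any number of ratios, whereas class $C^{n-2}$ does not suffice when $m\ge n$.

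## 1 Introduction

A standard way of treating a fractional program goes back to Dinkelbach ([2]), who replaced the quotient $f/h$ by the differences $f-\mu h$. Boţ, Chares and Wanka ([1]) applied it to a problem $(P)$ with $m$ convex-concave ratios in $n$ variables. They obtained convex vector problems $(P_\mu)$ and constructed conjugate duals $(D_\mu)$. Under suitable hypotheses, their converse duality theorem assigns to each efficient solution of $(D_\mu)$ a feasible point at which $(P_\mu)$ has the same objective vector.

There may be several such points, and $(P_\mu)$ does not distinguish between them. We ask whether $(P)$ does: *does a solution of the dual determine the values of the ratios?* For one ratio it does, except at countably many parameters, which are kinks of Dinkelbach's concave value function. For several ratios each parameter carries a whole family of dual solutions, and we want the answer for all of them.

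Klemenc and Scagliotti ([6]) showed that, for almost every positive weight, all minimizers of a weighted sum have the same objective vector. Applied to the numerators and the negatives of the denominators, this treats almost every pair consisting of a parameter and a weight. It allows exceptional weights at every parameter. The theorems of Ewald, Larman and Rogers ([3]) and Zalgaller ([12]) are uniform in the weight: almost every linear projection of a convex body is injective over the boundary of its image. However, the maps $(y,z)\mapsto(y_i-\mu_iz_i)_{i=1}^m$ form only an $m$-parameter family in a Grassmannian of dimension $m^2$, so these theorems do not apply when $m\ge2$.

The closest geometric work we know is that of Pavlica and Zajíček ([9]), on balls in a convex surface that are parallel to a fixed subspace. When just one denominator varies, our question concerns segments parallel to a fixed plane, and we claim no priority for the bound in terms of $m$ in that special case.

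To state the results, let $E_\ell$, $1\le\ell\le\min\{m,n\}$, be the set of positive parameters at which some dual solution is compatible with a set of denominator vectors of dimension at least $\ell$. We prove the following for convex-concave problems with convex constraints.

1. The largest possible Hausdorff dimension of $E_\ell$ is
$$m-\ell+\min\Big\{\ell,\ \frac{m-1}2,\ \frac{n-\ell}2\Big\}.$$
2. The set $E_\ell$ is Lebesgue null if $m\le2\ell+1$ or $n\le3\ell$. Otherwise it can be the whole open orthant, with the ratios themselves undetermined. For $\ell=1$ the threshold thus lies at four ratios in four variables.
3. If $n\ge4$ and all data are of class $C^{n-1}$, then $E_1$ is null for every $m$. For $m\ge n$ this order of differentiability cannot be lowered to $n-2$.

Our upper bounds use Minty's parametrization ([7]) to reach a quadratic inequality of the kind found by Ferry ([4]) for critical points of distance functions. A threshold between three and four occurs there as well (see also Fu [5]). The examples adapt the construction of Whitney ([11]).

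Section 2 introduces the problems and the sets of points recovered from a dual solution. Section 3 bounds the exceptional sets without differentiability assumptions, and Section 4 deals with differentiable data. Section 5 gives the examples that establish sharpness.

## 2 The dual problem and its recovery sets

### 2.1 The primal problem and its dual

Let $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and convex and let $h_i:\mathbb R^n\to\mathbb R$ be concave, $i=1,\dots,m$. Let $g:\mathbb R^n\to\mathbb R^k$ have convex components. We assume that every $h_i$ is positive on the non-empty set $\mathcal A=\{x:g(x)\leqq0\}$, and we write $\Lambda=\operatorname{int}(\mathbb R^m_+)$. For $\mu\in\Lambda$ consider
$$(P)\quad \text{v-}\min_{x\in\mathcal A}\Phi(x),\qquad\qquad (P_\mu)\quad \text{v-}\min_{x\in\mathcal A}\Phi^{(\mu)}(x),$$
where $\Phi_i=f_i/h_i$ and $\Phi_i^{(\mu)}=f_i-\mu_ih_i$. The dual introduced in [1] is
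$$(D_\mu)\quad \text{v-}\max_{\omega\in\mathcal B_\mu}\Psi^{(\mu)}(\omega).$$
Here $\omega=(u,v,q,\lambda,t)$ with $u_i,v_i\in\mathbb R^n$, $q_i\in\mathbb R^k$, $t_i\in\mathbb R$, and
$$\Psi^{(\mu)}_i(\omega)=-f_i^*(u_i)-(-\mu_ih_i)^*(v_i)-(q_i^Tg)^*\Big(-\frac1{m\lambda_i}\sum_{j=1}^m\lambda_j(u_j+v_j)\Big)+t_i,$$
$$\mathcal B_\mu=\Big\{\omega:\ \lambda\in\Lambda,\ \sum_i\lambda_iq_i\geqq0,\ \sum_i\lambda_it_i=0\Big\}.$$
Multiplying $\lambda$ by a positive number changes neither feasibility nor the objective vector.

We write $|\cdot|$ for the Euclidean norm, $\mathcal H^\alpha$ for Hausdorff outer measure and $\dim_H$ for Hausdorff dimension. "Null" refers to Lebesgue measure. The subvector of $x$ with indices in $J$ is denoted by $x_J$.

### 2.2 Recovery sets

**Definition 2.1.** The *recovery set* of $\omega\in\mathcal B_\mu$ is
$$X_\mu(\omega)=\{x\in\mathcal A:\Phi^{(\mu)}(x)=\Psi^{(\mu)}(\omega)\}.$$

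If this set is non-empty, then $\omega$ is efficient by weak duality ([1, Theorem 4.1]). The converse duality theorem ([1, Theorem 4.3]) gives conditions under which every efficient $\omega$ has a non-empty recovery set. Our upper bounds do not need those conditions. The next lemma is a version of the optimality conditions in [1].

**Lemma 2.1.** *Let $\mu\in\Lambda$, $\omega\in\mathcal B_\mu$ and $x\in X_\mu(\omega)$. Put $\xi=-\sum_i\lambda_i(u_i+v_i)$ and $\bar q=\sum_i\lambda_iq_i$. Then*

(a) *$u_i\in\partial f_i(x)$, $v_i/\mu_i\in\partial(-h_i)(x)$, $\xi\in\partial(\bar q^Tg)(x)$ and $\bar q^Tg(x)=0$;*

(b) *$\xi^T(y-x)\le0$ for all $y\in\mathcal A$, and $x$ minimizes $\lambda^T\Phi^{(\mu)}$ on $\mathcal A$;*

(c) *$X_\mu(\omega)$ is convex, and all $f_i$ and $h_i$ are affine on it.*

**Proof.** The common value is finite, since $\Phi_i^{(\mu)}>-\infty$ and $\Psi_i^{(\mu)}<+\infty$. The definition of the conjugate gives
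$$\sum_i\lambda_i(q_i^Tg)^*\big(\xi/(m\lambda_i)\big)\ge(\bar q^Tg)^*(\xi).$$
From $\lambda^T(\Phi^{(\mu)}(x)-\Psi^{(\mu)}(\omega))=0$ we therefore get
$$\begin{aligned}0\ge{}&\sum_i\lambda_i\big[f_i(x)+f_i^*(u_i)-u_i^Tx\big]+\sum_i\lambda_i\big[-\mu_ih_i(x)+(-\mu_ih_i)^*(v_i)-v_i^Tx\big]\\&+\big[\bar q^Tg(x)+(\bar q^Tg)^*(\xi)-\xi^Tx\big]+\big[-\bar q^Tg(x)\big].\end{aligned}$$
All brackets are non-negative, so all vanish. This proves (a).

For $y\in\mathcal A$ we obtain $\xi^T(y-x)\le\bar q^Tg(y)\le0$ and
$$\lambda^T\Phi^{(\mu)}(y)-\lambda^T\Phi^{(\mu)}(x)\ge-\xi^T(y-x)\ge0,$$
which is (b).

The brackets in the first two sums are non-negative convex functions of $x$. They vanish on $X_\mu(\omega)$, hence on its convex hull. On that hull $f$ and $h$ are thus affine and $\Phi^{(\mu)}$ is constant, which gives (c). □

**Definition 2.2.** For $1\le\ell\le\min\{m,n\}$ the *exceptional set of order $\ell$* is
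$$E_\ell=\{\mu\in\Lambda:\ \dim h(X_\mu(\omega))\ge\ell\ \text{ for some }\omega\in\mathcal B_\mu\}.$$

On a recovery set we have
$$\Phi_i(x)=\mu_i+\frac{\Psi_i^{(\mu)}(\omega)}{h_i(x)}.\tag{1}$$
Hence $\dim_H\Phi(X_\mu(\omega))\le\dim h(X_\mu(\omega))$ whenever this set is non-empty. For $\mu\notin E_1$ the numerators, denominators and ratios are constant on every recovery set.

The vector character of the dual matters here. In the example of [1, Section 5], $\mathcal A=[0,\infty)$ and $\Phi^{(\mu)}$ is affine with slopes $5-2\mu_1$ and $1-5\mu_2$. For every $\mu$ near $(2,\frac12)$ some positive weighted sum is constant, so that the corresponding scalar problem determines nothing. Nevertheless $E_1$ consists of the single point $(\frac52,\frac15)$.

## 3 The exceptional parameters

We begin with a covering lemma in the spirit of [4] and [5].

**Lemma 3.1.** *Let $S\subseteq\mathbb R^\kappa\times\mathbb R^p\times\mathbb R^\ell$ be bounded, and suppose that*
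$$|b-b'|\le C\big(|a-a'|+|z-z'|^2\big)\qquad\text{for all }(z,a,b),(z',a',b')\in S.$$
*Let $S'$ be the projection of $S$ onto the variables $(a,b)$. Then $\mathcal H^{p+\kappa/2}(S')$ is zero if $\kappa\ge1$, and finite if $\kappa=0$.*

**Proof.** Passing to the closure, we may assume that $S$ is the graph of a map defined on a compact set $D\subseteq\mathbb R^\kappa\times\mathbb R^p$. For $\kappa=0$ it is a Lipschitz graph, and the claim follows.

Let $\kappa\ge1$, put $\alpha=p+\kappa/2$ and fix an integer $R\ge1$. For small $\delta>0$, tile $\mathbb R^\kappa\times\mathbb R^p$ by boxes $Q=Q'\times Q''$, where $Q'$ and $Q''$ are cubes of sides $R\sqrt\delta$ and $\delta$. Each box has volume $R^\kappa\delta^\alpha$. At most $C_1R^{-\kappa}\delta^{-\alpha}$ boxes meet $D$, with $C_1$ independent of $R$.

Divide $Q'$ into $R^{2\kappa}$ cubes of side $\sqrt\delta/R$. Call $Q$ *full* if there is an $a\in Q''$ such that each of these small cubes contains a point $z$ with $(z,a)\in D$.

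In a full box, select one such point in each small cube. Between selected points in adjacent cubes, $b$ changes by at most $4\kappa C\delta/R^2$. Any two cubes are joined by at most $\kappa R^2$ such steps. Moreover, the value of $b$ at any point of $D\cap Q$ is within $C(\sqrt p+\kappa)\delta$ of its value at a selected point. The part of $S'$ coming from $Q$ therefore has diameter at most $C_2\delta$, with $C_2$ independent of $R$.

If $Q$ is not full, Fubini's theorem shows that at least the fraction $R^{-2\kappa}$ of its volume lies outside $D$. As $D$ is compact, the volume of $\{y\notin D:\operatorname{dist}(y,D)\le\rho\}$ tends to zero with $\rho$. So, for fixed $R$, only $o(\delta^{-\alpha})$ boxes that are not full meet $D$. Each contributes a set of diameter $O(R^2\delta)$.

Letting $\delta\to0$ gives $\mathcal H^\alpha(S')\le C_3R^{-\kappa}$ with $C_3$ independent of $R$. Now let $R\to\infty$. □

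**Theorem 3.1.** *Let $1\le\ell\le\min\{m,n\}$ and $\kappa=\min\{m-1,n-\ell\}$. If $\kappa\ge1$, then*
$$\mathcal H^{m-\ell+\kappa/2}(E_\ell)=0.$$
*If $\kappa=0$, then $E_\ell$ has $\sigma$-finite $\mathcal H^{m-\ell}$ measure.*

**Proof.** *Step 1: a countable decomposition.* For each $\mu\in E_\ell$ choose $\omega$ with $\lambda_m=1$ such that $X=X_\mu(\omega)$ satisfies $\dim h(X)\ge\ell$. Write $\Psi=\Psi^{(\mu)}(\omega)$. No measurability of these choices will be needed.

By Lemma 2.1(c) there are a set $I$ of $\ell$ indices and an $\ell$-dimensional simplex in $X$ on which $h_I$ is injective. Choose a set $J$ of $\ell$ coordinates such that $x\mapsto x_J$ is also injective on the simplex. Then choose a relative interior point $x$ of the simplex with $x_J$ rational. There are matrices $W\in\mathbb R^{n\times\ell}$ and $H\in\mathbb R^{m\times\ell}$ such that
$$x+Ws\in X,\qquad h(x+Ws)=h(x)+Hs\qquad(|s|\le1),$$
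and such that the rows of $H$ indexed by $I$ form $\varepsilon$ times the identity, for some $\varepsilon>0$. Take a positive integer $N$ with
$$\varepsilon,\lambda_i\ge1/N,\qquad \lambda_i,\mu_i,\|H\|\le N\qquad(i=1,\dots,m).$$

Split $E_\ell$ into countably many classes, on each of which $I,J,x_J,N$ are fixed and the vector $(h_i(x)/\lambda_i)_{i=1}^m$ ranges over a set of diameter at most $1/(2N^4)$.

*Step 2: comparison of two parameters.* Let $\mu,\mu'$ be in the same class, and mark the objects belonging to $\mu'$ by primes. Put
$$L=\lambda^T\Phi^{(\mu)},\qquad L'=\lambda'^T\Phi^{(\mu')},\qquad\Delta=\mu-\mu',\qquad\Gamma=L'(x)-L'(x').$$
On $X$ we have $L'=\lambda'^T\Psi+\sum_i\lambda_i'\Delta_ih_i$. Since $x'$ minimizes $L'$ on $\mathcal A$,
$$0\le L'(x+Ws)-L'(x')=\Gamma+\sum_i\lambda_i'\Delta_i(Hs)_i\qquad(|s|\le1).$$
Minimization over $s$ yields
$$\Gamma\ge\big|H^T(\lambda_i'\Delta_i)_{i=1}^m\big|\ge N^{-2}|\Delta_I|-N^2|\Delta_{I^c}|.\tag{2}$$
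We estimate $\Gamma$ from above in two ways, using $a^Tb\le|a+b|^2/4$ in both.

*Step 3: an estimate with $m-1$ variables.* Since $L(x')\ge L(x)$,
$$\begin{aligned}\Gamma&\le L'(x)-L'(x')+L(x')-L(x)\\&=(\lambda'-\lambda)^T(\Psi-\Psi')+\sum_i\Delta_i\lambda_i\lambda_i'\Big(\frac{h_i(x)}{\lambda_i}-\frac{h_i(x')}{\lambda_i'}\Big).\end{aligned}$$
Set $z=(\Psi_i-\lambda_i)_{i<m}\in\mathbb R^{m-1}$. Because $\lambda_m=\lambda_m'$, we obtain
$$\Gamma\le\frac14|z-z'|^2+\frac{|\Delta|}{2N^2}.\tag{3}$$

*Step 4: an estimate with $n-\ell$ variables.* Put $w_i=v_i/\mu_i$. Lemma 2.1 gives
$$\begin{aligned}0&\le f_i(x)-f_i(x')-u_i'^T(x-x')\le(u_i-u_i')^T(x-x'),\\0&\le-h_i(x)+h_i(x')-w_i'^T(x-x')\le(w_i-w_i')^T(x-x'),\\0&\le-\xi'^T(x-x')\le(\xi-\xi')^T(x-x').\end{aligned}$$
The number $\Gamma$ is the sum of the middle terms with coefficients $\lambda_i'$, $\lambda_i'\mu_i'$ and $1$, respectively. None of these coefficients exceeds $N^2$. With $\pi=\xi+\sum_i(u_i+w_i)$ it follows that $\Gamma\le N^2(\pi-\pi')^T(x-x')$. Set $\hat z=(x+\pi)_{J^c}\in\mathbb R^{n-\ell}$. Because $x_J=x'_J$, we obtain
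$$\Gamma\le\frac{N^2}4|\hat z-\hat z'|^2.\tag{4}$$

*Step 5: conclusion.* Let $\zeta\in\mathbb R^\kappa$ be $z$ if $\kappa=m-1$, and $\hat z$ otherwise. Combining (2) with (3) or (4), we find that within a class
$$|\mu_I-\mu_I'|\le C\big(|\mu_{I^c}-\mu'_{I^c}|+|\zeta-\zeta'|^2\big),$$
where $C$ depends only on $N$. After a further countable splitting, $\zeta$ is bounded. Lemma 3.1 with $p=m-\ell$ completes the proof. □

**Corollary 3.1.** *Put*
$$d(m,n)=\max\Big\{0,\ \min\Big\{\Big\lfloor\frac m2\Big\rfloor-1,\ \Big\lfloor\frac{n-1}3\Big\rfloor\Big\}\Big\}.$$
*For almost every $\mu\in\Lambda$, every non-empty recovery set $X$ of $(D_\mu)$ satisfies*
$$\dim_H\Phi(X)\le\dim h(X)\le d(m,n).$$
*In particular, if $m\le3$ or $n\le3$, then for almost every $\mu\in\Lambda$ the ratios are constant on every recovery set.*

**Proof.** By Theorem 3.1, $E_\ell$ is null when $\kappa\le2\ell$. The opposite inequality means that $m\ge2\ell+2$ and $n\ge3\ell+1$, that is, $\ell\le d(m,n)$. □

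## 4 Problems with differentiable data

Sufficient differentiability makes $E_1$ null in all dimensions. We use two classical results.

**Lemma 4.1** ([8], [10])**.** *Let $r\ge1$ be an integer.*

(a) *(Morse) Let $\theta$ be a real $C^r$ function on an open subset of $\mathbb R^d$. If $d\le r$, its critical values form a null set. For any $d$, its critical set is a countable union of sets $S$ such that, for each $c\in S$, $|\theta(c')-\theta(c)|=o(|c'-c|^r)$ as $c'\to c$ within $S$.*

(b) *(Whitney) Let $Y\subseteq\mathbb R^d$ be compact, and let $P_y$, $y\in Y$, be polynomials of degree at most $r$. Suppose that $\partial^\alpha(P_y-P_{y'})(y)=o(|y-y'|^{r-|\alpha|})$ uniformly as $|y-y'|\to0$, for all $|\alpha|\le r$. Then some $C^r$ function on $\mathbb R^d$ has Taylor polynomial $P_y$ at each $y\in Y$.*

Part (a) has the following consequence:

(c) *The critical points of $\theta$ lying on an $r$-dimensional $C^1$ submanifold have null image under $\theta$.*

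Indeed, it suffices to treat a subset $S_0$ of one of the sets $S$ with $\mathcal H^r(S_0)<\infty$. Given $\varepsilon>0$, it is an increasing union of sets on which $|\theta(c')-\theta(c)|\le\varepsilon|c'-c|^r$ holds uniformly at small distances. The outer measure of $\theta(S_0)$ is therefore at most a constant times $\varepsilon\mathcal H^r(S_0)$.

**Lemma 4.2.** *Let $n\ge3$ and $K\ge2$, and let $F:\mathbb R^n\to\mathbb R^K$ have convex components of class $C^{n-1}$. Let $T$ be the set of all $\tau\in\mathbb R$ for which there exist a non-degenerate segment $\sigma$, a direction vector $e$ of $\sigma$ and $w\in\operatorname{int}(\mathbb R^K_+)$ such that, on $\sigma$,*
$$DF\text{ is constant},\qquad w^TDF=0,\qquad DF\,e=(\tau,1,0,\dots,0)^T.\tag{5}$$
*Then $T$ is null.*

**Proof.** *Local coordinates.* Consider such a segment, and let $p$ be the rank of $DF$ on it. By (5), $\nabla F_1$ is a combination of the other gradients, and $\nabla F_2\ne0$. We can thus choose $p$ independent rows of $DF$, indexed by a set $B$ with $2\in B$ and $1\notin B$.

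Complete $\eta=F_B(x)$ by a vector $z$ of $n-p$ of the original coordinates. This gives a $C^{n-1}$ chart $(\eta,z)$ near the midpoint of $\sigma$, whose image we take to be a bounded open box. Write
$$F_{B^c}=\Theta(\eta,z),\qquad R=\partial_z\Theta,$$
and let $\Theta_1$ be the component representing $F_1$.

At the midpoint, $-(\partial_\eta\Theta)^Tw_{B^c}=w_B$ is positive. After shrinking the chart, there is consequently a basis of $\mathbb R^{K-p}$ consisting of positive vectors $\nu$ for which $-(\partial_\eta\Theta)^T\nu$ is positive throughout the chart. For such a $\nu$ and a fixed point $(\eta,z)$, the function
$$x\mapsto\nu^TF_{B^c}(x)-\nu^T\partial_\eta\Theta(\eta,z)F_B(x)$$
is convex on $\mathbb R^n$. Its differential at that point is $\nu^TR(\eta,z)\,dz$. As $z$ is linear in $x$, we obtain
$$\nu^T\big(\Theta(\eta,z')-\Theta(\eta,z)\big)\ge\nu^TR(\eta,z)(z'-z).$$
Interchanging $z,z'$ and letting $\nu$ run through the basis gives
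$$|\Theta(\eta,z')-\Theta(\eta,z)|\le C\big(\|R(\eta,z)\|+\|R(\eta,z')\|\big).\tag{6}$$

There are finitely many choices of $B$ and of the coordinates $z$. For each choice, countably many such charts cover the relevant midpoints. We may therefore fix one chart and, after shortening the segments, assume that they lie in it.

Write $\eta=(s,y)$, where $s=F_2$ and $y\in\mathbb R^{p-1}$. By (5), a segment has the form $s\mapsto(s,y,z(s))$, with $y$ constant and $z(s)$ affine. Along it $D\Theta$ is constant, $R=0$ and $\partial_s\Theta_1=\tau$. Differentiating $\nabla\Theta_1$ along the segment shows that
$$\nabla(\partial_s\Theta_1)\text{ is a linear combination of the gradients of the entries of }R.\tag{7}$$

*Case 1: $p=n$.* There is no variable $z$. Choose rationals $a<b$ in the range of $s$ on the segment. Then $\tau$ is a critical value of
$$y\mapsto\frac{\Theta_1(b,y)-\Theta_1(a,y)}{b-a},$$
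a $C^{n-1}$ function of $n-1$ variables. There are countably many such functions, so Lemma 4.1(a) applies.

For $p<n$ and rational $a$, let $R^a$ and $\theta^a$ be the restrictions of $R$ and $\partial_s\Theta_1$ to the $(n-1)$-dimensional slice $s=a$. Both are of class $C^{n-2}$. Call a point of the slice *flat* if $R^a$ and all its derivatives up to order $n-2$ vanish there.

*Case 2: $p<n$, and the segment meets a rational slice at a point $c$ that is not flat.* Let $j\ge1$ be the least order of a non-zero derivative of $R^a$ at $c$.

If $j=1$, select a maximal family of entries of $R^a$ with independent gradients at $c$. The set where these entries vanish and have independent gradients is a $C^{n-2}$ manifold of dimension at most $n-2$. By (7), $\tau$ is a critical value of the restriction of $\theta^a$ to this manifold.

If $j\ge2$, then (7) gives $\nabla\theta^a(c)=0$. Moreover, $c$ is a regular zero of a partial derivative of order $j-1$ of an entry of $R^a$. The regular zeros of that derivative form a $C^1$ manifold of dimension $n-2$.

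Only countably many manifolds arise in this way. By (a) and (c), the values $\tau$ in Case 2 form a null set.

*Case 3: $p<n$, and the segment meets rational slices only at flat points.* Write the flat points of each rational slice as a countable union of compact sets, and let $G$ be one of these sets, in the slice $s=a$. For $(y,z)\in G$ let $P_{y,z}$ be the Taylor polynomial of degree $n-2$ of $\Theta_1(a,\cdot,z)$ at $y$.

Take $(y,z),(y',z')\in G$ and a small $\delta>0$ with $\delta\ge|y-y'|$. On the ball of radius $\delta$ about $y$, both $R^a(\cdot,z)$ and $R^a(\cdot,z')$ are $o(\delta^{n-2})$. This estimate is uniform, by flatness and compactness. By (6) and Taylor's formula, $P_{y,z}-P_{y',z'}$ is then uniformly $o(\delta^{n-2})$ on the ball. Rescaling and using the equivalence of norms on polynomials, we get
$$\partial^\alpha(P_{y,z}-P_{y',z'})(y)=o(\delta^{n-2-|\alpha|})\qquad(|\alpha|\le n-2).$$
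Taking $y=y'$ and $\delta\to0$ shows that $P_{y,z}$ depends only on $y$. Taking $\delta=|y-y'|$ verifies the hypothesis of Lemma 4.1(b). Hence there is $\vartheta_G\in C^{n-2}(\mathbb R^{p-1})$ with
$$\vartheta_G(y)=\Theta_1(a,y,z),\qquad\nabla\vartheta_G(y)=\nabla_y\Theta_1(a,y,z)\qquad((y,z)\in G).$$
For $p=1$ this only says that $\Theta_1$ is constant on $G$, which is immediate from (6).

The segment meets two such sets $G,G'$, in slices $s=a$ and $s=b$ with $a<b$. Thus $\tau$ is a critical value of $(\vartheta_{G'}-\vartheta_G)/(b-a)$. There are countably many such functions, and $p-1\le n-2$. Lemma 4.1(a) finishes the proof. □

**Theorem 4.1.** *Let $n\ge4$. Suppose, in addition to the assumptions of Section 2.1, that all $f_i$, $h_i$ and $g_j$ are of class $C^{n-1}$ on $\mathbb R^n$. Then $E_1$ is null, for any numbers of ratios and constraints.*

**Proof.** For $j\in\{1,\dots,m\}$ and $J\subseteq\{1,\dots,k\}$ put
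$$F=\big(f_j,\,-h_j,\,(\Phi_i^{(\mu)})_{i\ne j},\,g_J\big).$$
This map has convex components and does not depend on $\mu_j$. Let $E^{j,J}$ consist of those $\mu\in\Lambda$ for which (5) holds on some segment, with some positive $w$ and with $\tau=-\mu_j$.

Writing the segment as $[x,x+\varepsilon e]$, we see that $E^{j,J}$ is the projection of a locally closed set of tuples $(\mu,x,e,\varepsilon,w)$. It is therefore $\sigma$-compact. By Lemma 4.2 and Fubini's theorem it is null.

Now let $\mu\in E_1$. Some recovery set contains a segment on which some $h_j$ is non-constant. With the notation of Lemma 2.1, let $J=\{a:\bar q_a>0\}$. Along the segment the gradients of all $f_i$ and $h_i$ are constant, and $g_J=0$. A differentiable convex function that is constant on a segment has constant gradient there, so $DF$ is constant.

Normalize the direction by $\nabla h_j^Te=-1$. Then Lemma 2.1(a) gives (5) with
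$$\tau=-\mu_j,\qquad w=\big(\lambda_j,\ \lambda_j\mu_j,\ (\lambda_i)_{i\ne j},\ \bar q_J\big).$$
Thus $E_1$ is covered by the finitely many null sets $E^{j,J}$. □

## 5 A family of examples

We first construct functions of Whitney's type, together with an auxiliary function that will make the numerators convex.

**Lemma 5.1.** *Let $r\ge2$, $\ell\ge1$ and $1\le\kappa\le d$ be integers. There exist a compact set $Z\subseteq\mathbb R^\kappa\times\{0\}\subseteq\mathbb R^d$ and compactly supported $C^r$ maps $\varphi:\mathbb R^d\to\mathbb R^\ell$ and $\psi:\mathbb R^d\to[0,1]$ such that*

(a) *$\psi=0$ on $Z$, and $|\nabla\varphi_i|^2+|\nabla\psi|^2\le C\psi$ on $\mathbb R^d$ for every $i$;*

(b) *$\varphi(Z)=[0,1]^\ell$ if $\kappa>r\ell$, and $\dim_H\varphi(Z)\ge\kappa/r$ otherwise;*

(c) *every value in $\varphi(Z)$ is taken at $2\ell+1$ collinear points of $Z$.*

**Proof.** For a binary sequence $b=(b_N)_{N\ge1}$ define $\zeta(b)\in\mathbb R^\kappa\times\{0\}$ by
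$$\zeta_a(b)=\sum_{j\ge1}b_{(j-1)\kappa+a}\,2^{-j}(1+1/j),\qquad a=1,\dots,\kappa.$$
Let $Z$ be the set of these points. If two sequences first differ at $N=(j-1)\kappa+a$, their images are at distance at least
$$\frac{2^{-j}}{j(j+1)}\ge\delta_N:=\frac{2^{-N/\kappa}}{4N^2}.$$
As $\delta_N$ decreases, the parts of $Z$ with $b_N=0$ and $b_N=1$ are at least $\delta_N$ apart. Mollification gives smooth functions $\chi_N$, supported in a common ball, which equal $b_N$ near $\zeta(b)$ and satisfy $\|D^i\chi_N\|_\infty\le C_i\delta_N^{-i}$ for all $i\ge0$.

Put $\rho=2^{-r\ell/\kappa}$ and
$$c_j=\begin{cases}2^{-j},&\kappa>r\ell,\\ \rho^jj^{-2r-2},&\kappa\le r\ell,\end{cases}\qquad\qquad\beta_N=c_{\lceil N/\ell\rceil}.$$
In both cases $\beta_N\delta_N^{-r}=O(N^{-2})$. The series
$$\varphi_i=\sum_{N\equiv i\ (\mathrm{mod}\ \ell)}\beta_N\chi_N,\qquad\psi=\sum_N\beta_N\delta_N^2|\nabla\chi_N|^2$$
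therefore converge in $C^r$, and $\psi$ vanishes on $Z$. The Cauchy–Schwarz inequality gives $|\nabla\varphi_i|^2\le(\sum_N\beta_N\delta_N^{-2})\psi$. Since $\psi\ge0$, Taylor's formula gives $|\nabla\psi|^2\le2\|D^2\psi\|_\infty\psi$. After multiplying $\psi$ by a small positive constant we have (a) and $\psi\le1$.

The set $\varphi(Z)$ equals $D^\ell$, where $D$ is the set of subsums of $\sum_jc_j$. If $\kappa>r\ell$, then $D=[0,1]$. Otherwise $\rho\le1/2$, and
$$c_j-\sum_{i>j}c_i\ge\frac{c_j}{j+1}.$$
Thus the $2^{j\ell}$ pieces of $D^\ell$ at level $j$ are separated by at least $c_j/(j+1)=\rho^{j+o(j)}$. Giving these pieces equal mass, the mass distribution principle yields
$$\dim_HD^\ell\ge\frac{\ell\log2}{\log(1/\rho)}=\frac\kappa r.$$

To obtain (c), replace $Z$ by the union of $2\ell+1$ widely separated translates along the first axis. Replace $\varphi$ and $\psi$ by the sums of their corresponding translates. □

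**Theorem 5.1.** *Let $1\le\ell\le\min\{m,n\}$, $\kappa=\min\{m-1,n-\ell\}$ and let $r\ge2$ be an integer. There exist a problem $(P)$ with positive convex $C^r$ numerators, affine denominators and affine constraints, and a set $S\subseteq E_\ell$, such that*

(a) *$S=\Lambda$ if $\kappa>r\ell$, and $\dim_HS\ge m-\ell+\kappa/r$ otherwise;*

(b) *for every $\mu\in S$ there is an efficient solution $\omega$ of $(D_\mu)$ for which $\Phi(X_\mu(\omega))$ contains an $\ell$-dimensional box.*

**Proof.** Write $x=(z,s)\in\mathbb R^{n-\ell}\times\mathbb R^\ell$. For $\kappa\ge1$ take $Z,\varphi,\psi$ from Lemma 5.1 with $d=n-\ell$. For $\kappa=0$ take $Z=\{0\}$, $\varphi=0$ and $\psi=0$. Since $m\ge\kappa+1$, there are points $a_1,\dots,a_m\in\mathbb R^\kappa\times\{0\}$ whose convex hull contains $Z$ in its relative interior.

Choose a smooth function $\gamma$ of period one with $\gamma''\le1$ and $\gamma(\tau)=\tau^2/2$ for $|\tau|\le1/4$. For instance, let $\gamma(0)=\gamma'(0)=0$, and let $1-\gamma''$ be a non-negative even periodic bump function of mass one per period, supported near $\frac12+\mathbb Z$. Put
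$$G_i(z,s_i)=\tfrac12s_i^2-(1-\psi(z))\,\gamma(s_i-\varphi_i(z)),\qquad i\le\ell.$$
We define the problem by $\mathcal A=\{(z,s):s_i\ge-\frac12,\ i\le\ell\}$ and
$$\begin{aligned}f_i&=A|z-a_i|^2+B+G_i(z,s_i),&h_i&=1+s_i&&(i\le\ell),\\f_i&=A|z-a_i|^2+B,&h_i&=1&&(i>\ell),\end{aligned}$$
where $B>\|\gamma\|_\infty$ is irrational and $A>0$ is large. The numerators are positive.

To check convexity, note that $\partial_{s_i}^2G_i=1-(1-\psi)\gamma''\ge\psi$. By Lemma 5.1(a),
$$|\nabla_z\partial_{s_i}G_i|^2=|\gamma'\nabla\psi+(1-\psi)\gamma''\nabla\varphi_i|^2\le C_1\psi.$$
Also $\|D_z^2G_i\|\le C_2$ everywhere. Completing the square shows that the Hessian of $f_i$ is positive semidefinite when $2A\ge C_1+C_2$.

Let
$$S=\{\mu\in\Lambda:(\mu_1,\dots,\mu_\ell)\in\varphi(Z)+\mathbb Z^\ell\}.$$
Assertion (a) follows from Lemma 5.1(b), and is immediate for $\kappa=0$.

Fix $\mu\in S$, and choose $\zeta\in Z$ with $\mu_i-\varphi_i(\zeta)\in\mathbb Z$ for $i\le\ell$. The cube
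$$Q=\{\zeta\}\times\prod_{i\le\ell}\big[\mu_i-\tfrac14,\mu_i+\tfrac14\big]$$
lies in $\mathcal A$. At $\zeta$ the function $\psi$ and the gradients of $\psi$ and $\varphi_i$ vanish. Hence on $Q$ we have $G_i=\mu_is_i-\mu_i^2/2$, and
$$\nabla\Phi_i^{(\mu)}=(2A(\zeta-a_i),0),\qquad i=1,\dots,m.$$
In particular $\Phi^{(\mu)}$ is constant on $Q$, with
$$\Phi_i^{(\mu)}=A|\zeta-a_i|^2+B-\tfrac12\mu_i^2-\mu_i\qquad(i\le\ell).\tag{8}$$

We may choose $\zeta$ so that none of the numbers (8) is zero. For $\kappa\ge1$ each index excludes at most two of the $2\ell+1$ collinear points in Lemma 5.1(c). For $\kappa=0$ we have $\zeta=a_i=0$ and $\mu_i\in\mathbb Z$, and $B$ is irrational.

Choose $\lambda\in\Lambda$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_ia_i=\zeta$. Fix $x\in Q$ and set
$$u_i=\nabla f_i(x),\qquad v_i=-\mu_i\nabla h_i(x),\qquad q_i=0,\qquad t_i=(u_i+v_i)^Tx.$$
Then $\sum_i\lambda_i(u_i+v_i)=0$, so $\omega=(u,v,q,\lambda,t)$ belongs to $\mathcal B_\mu$. The equality case of the Young–Fenchel inequality gives $\Psi^{(\mu)}(\omega)=\Phi^{(\mu)}(x)$. Thus $\omega$ is efficient, $Q\subseteq X_\mu(\omega)$ and $\mu\in E_\ell$. By (1) and the choice of $\zeta$, the set $\Phi(Q)$ is an $\ell$-dimensional box. □

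These examples satisfy all hypotheses of the converse duality theorem of [1], for every $\mu\in\Lambda$. The constraints are affine and the numerators finite, which gives the constraint qualification. Every sum $\lambda^T\Phi^{(\mu)}$ with $\lambda\in\Lambda$ is continuous and coercive. It therefore attains its minimum on $\mathcal A$, and $\Phi^{(\mu)}(\mathcal A)+\mathbb R^m_+$ is closed.

**Corollary 5.1.** *Among the problems of Section 2.1 with $m$ ratios and $n$ variables, the following hold.*

(a) *For $1\le\ell\le\min\{m,n\}$ the largest value of $\dim_HE_\ell$ is*
$$m-\ell+\min\Big\{\ell,\frac{m-1}2,\frac{n-\ell}2\Big\},$$
*and it is attained with $C^2$ data.*

(b) *If $m,n\ge4$, there is a problem with $C^2$ data for which, at every $\mu\in\Lambda$, the ratio vectors on some recovery set fill a box of dimension $d(m,n)\ge1$. Hence Corollary 3.1 is sharp.*

(c) *If $m\ge n\ge4$, the least integer $r$ such that $E_1$ is null for all $C^r$ data is $n-1$.*

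**Proof.** For (a), combine Theorem 3.1 and the inclusion $E_\ell\subseteq\mathbb R^m$ with Theorem 5.1 for $r=2$. For (b), take $r=2$ and $\ell=d(m,n)$, so that $\kappa>2\ell$. For (c), combine Theorem 4.1 with Theorem 5.1 for $\ell=1$ and $r=n-2$, where $\kappa=n-1>r$. □

For $4\le m<n$, Theorems 4.1 and 5.1 place the least sufficient order of differentiability between $m-1$ and $n-1$. We have not determined its exact value in that range.

## References

[1] R.I. Boţ, R. Chares, G. Wanka. Duality for multiobjective fractional programming problems. *Nonlinear Analysis Forum*, Volume 11, Pages 185-201, 2006.

[2] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, Volume 13, Number 7, 1967.

[3] G. Ewald, D.G. Larman, C.A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, Volume 17, Pages 1-20, 1970.

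[4] S. Ferry. When $\varepsilon$-boundaries are manifolds. *Fundamenta Mathematicae*, Volume 90, Pages 199-210, 1976.

[5] J.H.G. Fu. Tubular neighborhoods in Euclidean spaces. *Duke Mathematical Journal*, Volume 52, Pages 1025-1046, 1985.

[6] J. Klemenc, A. Scagliotti. Trade-off invariance for weighted scalarizations in multi-objective optimization. Preprint, arXiv:2606.24493, 2026.

[7] G.J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, Volume 29, Pages 341-346, 1962.

[8] A.P. Morse. The behavior of a function on its critical set. *Annals of Mathematics*, Volume 40, Pages 62-70, 1939.

[9] D. Pavlica, L. Zajíček. On the directions of segments and $r$-dimensional balls on a convex surface. *Journal of Convex Analysis*, Volume 14, Number 1, Pages 149-167, 2007.

[10] H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Transactions of the American Mathematical Society*, Volume 36, Pages 63-89, 1934.

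[11] H. Whitney. A function not constant on a connected set of critical points. *Duke Mathematical Journal*, Volume 1, Pages 514-517, 1935.

[12] V.A. Zalgaller. $k$-dimensional directions singular for a convex body $F$ in $\mathbb R^n$. *Journal of Soviet Mathematics*, Volume 3, Pages 437-441, 1975.
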